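# A Short Convergence Proof for the Convex Combination Procedure for One Equation with d.c. Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=g-h$, where $g,h:\mathbb{R}^n\to\mathbb{R}$ are convex and $g$ is continuously differentiable, and let $F(u)<0<F(v)$. Strekalovskiy and Musatova showed that their procedure CoComba converges to the root of $F$ on the segment $[v,u]$ that is nearest to $v$. We give a short direct proof of this theorem under the same assumptions. A single inequality shows that every step is well defined and passes over no root, and a single passage to the limit completes the argument.

**Key words:** d.c. functions, nonlinear equation, nearest root, affine minorant, monotone convergence.

## 1. Introduction

When a nonlinear equation has several roots, it often matters which one a numerical method returns. Bisection finds some root of a continuous function that changes sign on an interval, but it may miss the first one, and Newton's method may leave the interval altogether. Methods aimed at the first root therefore use global information about the function, such as a Lipschitz constant or its estimates (Hart, 1996; Molinaro and Sergeyev, 2001), or concave support functions (Khamisov, 2015).

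For a d.c. function, i.e. a difference of two convex functions, such information comes from tangents and chords. Strekalovskiy and Musatova (2016), cited below as SM, combined the two in the convex combination procedure (CoComba). Their main result (SM, Theorem 2) states that, on a segment where the function changes sign, the procedure converges to the root nearest to the positive end, provided the first convex component is continuously differentiable. Their proof, the only one known to us, first studies the step coefficients and then compares the iterates with the nearest root by means of an auxiliary sequence.

This paper shows that both stages can be dropped. Sections 2 and 3 recall the problem and the method. Section 4 gives the whole proof and then discusses its relation to earlier work.

## 2. Statement of the Problem and Motivation

Let $g,h:\mathbb{R}^n\to\mathbb{R}$ be convex, and hence continuous, and let $g$ be continuously differentiable. We study the equation

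$$F(x)\triangleq g(x)-h(x)=0, \tag{2.1}$$

given two points $u,v\in\mathbb{R}^n$ with

$$F(u)<0<F(v). \tag{2.2}$$

We write $[a,b]$ for the segment joining $a$ and $b$, and put $[a,b[\;=[a,b]\setminus\{b\}$, which is empty if $a=b$. The problem is to find the point nearest to $v$ in the set

$$X_*=\{x\in[v,u]\mid F(x)=0\}.$$

In SM this problem comes from minimizing a function $f$ subject to $F(x)\leqslant 0$, where $u$ is feasible and $v$ is an infeasible point with $f(v)<f(u)$. If $f$ is convex, then

$$f\big(v+\lambda(u-v)\big)\leqslant f(v)+\lambda\big(f(u)-f(v)\big),\qquad 0\leqslant\lambda\leqslant 1.$$

Among the points of $X_*$, the one nearest to $v$ makes this bound smallest.

## 3. Numerical Method

Introduce the continuous function

$$\varphi(x)=h(u)-h(x)-\langle\nabla g(x),u-x\rangle .$$

**Procedure "CoComba"** (SM). Start from $x^0=v$ and, for $k=0,1,2,\dots$, compute

$$\mu_k=\frac{F(x^k)}{\varphi(x^k)},\qquad x^{k+1}=x^k+\mu_k\big(u-x^k\big). \tag{3.1}$$

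As noted in SM, this reduces to the chord method if $g\equiv0$, and to Newton's method along the segment if $h\equiv 0$.

In computations one fixes $\varepsilon\geqslant0$ and stops once $F(x^{k+1})\leqslant\varepsilon$. Like SM, we analyse the infinite sequence (3.1). It becomes constant if it reaches a root, so exact termination needs no separate treatment.

## 4. Convergence Proof for the CoComba Procedure

**Theorem 1** (SM, Theorem 2). *Let $g,h:\mathbb{R}^n\to\mathbb{R}$ be convex, let $g$ be continuously differentiable, and let $F=g-h$ satisfy* (2.2). *Then the sequence* (3.1) *is well defined and converges to a point $x_*\in[v,u]$ such that*

(i) $F(x_*)=0$;

(ii) $\|x_*-v\|=\min\{\|x-v\|\mid x\in X_*\}$.

*Proof.* Since $g$ lies above its tangent at $x$, and $h$ lies below its chord over $[x,u]$, we have

$$F\big(x+t(u-x)\big)\geqslant g(x)+t\langle\nabla g(x),u-x\rangle-(1-t)h(x)-th(u)=F(x)-t\varphi(x) \tag{4.1}$$

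for all $x\in\mathbb{R}^n$ and $t\in[0,1]$.

Let $F(x^k)\geqslant0$, as is the case for $k=0$, and put $x=x^k$ in (4.1). Taking $t=1$ gives

$$\varphi(x^k)\geqslant F(x^k)-F(u)>F(x^k)\geqslant 0, \tag{4.2}$$

so $\mu_k$ is defined and $0\leqslant\mu_k<1$. The right-hand side of (4.1) now equals $(\mu_k-t)\varphi(x^k)$. Taking $0\leqslant t\leqslant\mu_k$ therefore gives

$$F>0\ \text{ on }\ [x^k,x^{k+1}[\,,\qquad F(x^{k+1})\geqslant0 . \tag{4.3}$$

By induction, all of this holds for every $k$.

Since $x^{k+1}\in[x^k,u]$, the iterates move monotonically along $[v,u]$, and so converge to a point $x_*$ of this segment. Here $x_*\neq u$, because $F(x_*)\geqslant0>F(u)$. By (3.1),

$$F(x^k)\,\big(u-x^k\big)=\varphi(x^k)\,\big(x^{k+1}-x^k\big).$$

As $\varphi$ is bounded on $[v,u]$, letting $k\to\infty$ yields $F(x_*)(u-x_*)=0$, which proves (i). The steps $[x^k,x^{k+1}[$ cover $[v,x_*[$ and, by (4.3), contain no root, which proves (ii). □

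The convergence of the coefficients (SM, Theorem 1), on which the original proof was built, now follows as a consequence.

**Corollary 1.** *Under the assumptions of Theorem* 1, *$\mu_k\to0$, and for every $\varepsilon>0$ the procedure stops after finitely many steps at a point $x$ with $0\leqslant F(x)\leqslant\varepsilon$.*

*Proof.* By (4.3) and (i), $0\leqslant F(x^k)\to0$. By (4.2), $0\leqslant\mu_k\leqslant F(x^k)/|F(u)|$. □

REMARK 1. Differentiability of $g$ can be dropped if $\nabla g(x^k)$ is replaced by an arbitrary subgradient $p^k\in\partial g(x^k)$. Indeed, the proof uses the gradient only for the tangent inequality and for the boundedness of $\{\varphi(x^k)\}$. The former holds for subgradients by definition. The latter holds because the subdifferentials of a finite convex function on $\mathbb{R}^n$ are nonempty and uniformly bounded on compact sets (Rockafellar, 1970, Theorems 23.4 and 24.7).

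Let us compare this proof with the original one. The tangent–chord estimate is due to SM, who apply it separately at $u$, at the next iterate and at the nearest root (their (3.3), (3.5) and (4.9)). The simplification comes from applying it along the whole step, and from establishing convergence before anything is known about the limit of $\mu_k$. In the middle column of the table, formula numbers refer to SM.

| Assertion | Proof in SM | Proof above |
|---|---|---|
| $\mu_k\to0$ | Product formulae (4.2)–(4.4) and an argument by contradiction | Not needed |
| $\{x^k\}$ converges | Derived from $\mu_k\to0$ | Monotonicity on a segment |
| $x_*$ is a root | A second argument by contradiction, using $\mu_k\to 0$ | Limit in the recurrence |
| $x_*$ is nearest to $v$ | A nearest root fixed in advance, auxiliary coefficients $\gamma_k$ and functions $\Psi_k$, and a further induction with product formulae (4.8)–(4.13) | The steps contain no root |

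The new order also avoids two small gaps in SM. The proof of their Theorem 1 excludes only a positive lower bound for all the $\mu_k$, which by itself does not give $\mu_k\to0$. Their Corollary 1 infers convergence from $\|x^{k+1}-x^k\|\to0$, which is insufficient even for bounded sequences, as $\sin\sqrt{k}$ shows. Both statements are true, as proved above.

The principle of advancing by steps that cannot cross a root is not new. It underlies the classical monotone convergence of Newton's method for convex functions (see Ortega and Rheinboldt, 1970) and the sphere tracing of Hart (1996). The closest method is that of Khamisov (2015), for which we rely on the account in SM. It linearizes only $g$ and reaches the nearest root by solving an equation with a concave minorant at each step. Li and Tian (2022, Theorem 1) prove monotone convergence for a general scheme of surrogate equations. They assume a unique root and a surrogate that bounds the function from opposite sides before and after the current point, so their theorem does not apply as stated to (2.1). Our proof follows the same principle, but uses none of these results.

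## 5. Conclusions

We have proved the convergence theorem of Strekalovskiy and Musatova under its original assumptions, using only the inequality (4.1), continuity, and the convergence of bounded monotone sequences. Their auxiliary convergence statements follow from the same argument, which also covers a nonsmooth finite convex $g$ when subgradients replace gradients.
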